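# Algebraic Independence of Characteristic Value Functions Across Discount Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

The value function of a finite Markov Decision Process (MDP) is rational in the discount factor, so its values at finitely many discount factors give a formula for all the others. We ask whether return distributions can be converted in a similar way. In the frequency domain, mixing returns, adding independent returns, and deconvolving them are field operations on their Characteristic Value Functions (CVFs). We prove that the CVFs of any number of finite MDPs with pairwise multiplicatively independent discount factors are algebraically independent, unless one of the return distributions is elementary, i.e., consists of finitely many atoms and a piecewise exponential-polynomial density. More strongly, every polynomial identity among such CVFs follows from identities that involve one discount factor at a time. The discount factors are arbitrary real numbers in $(0,1)$, and the rewards may have any elementary distribution. It follows that independent sums and mixtures of returns with different horizons determine their components, up to an elementary ambiguity.

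## 1 Introduction

Many reinforcement learning (RL) methods predict at several horizons and combine the predictions [Fedus et al., 2019, Romoff et al., 2019, Tang et al., 2021]. For expected returns this can be done exactly. In an MDP with $n$ states, the value of a policy is a rational function of the discount factor $\gamma$, and it can be interpolated from $2n$ discount factors. Each higher moment of the return is rational in $\gamma$ too.

Distributional RL [Bellemare et al., 2017] predicts the whole law of the return, and the same question arises there. The Characteristic Value Function (CVF) of Farahmand [2019] allows us to pose it precisely. The CVF is the Fourier transform of the return distribution. A mixture of returns corresponds to a linear combination of CVFs, an independent sum to a product, and a deconvolution to a quotient. An exact rule for combining horizons by these operations is therefore a polynomial identity among CVFs. Some identities do exist. For example, with i.i.d. rewards, separating the even and odd time steps gives
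$$\tilde V_\gamma(\omega)=\tilde V_{\gamma^2}(\omega)\,\tilde V_{\gamma^2}(\gamma\omega). \tag{1}$$

Call two discount factors *independent* if neither is a rational power of the other. We prove that no identity links independent discount factors: the fields generated by their CVFs are linearly disjoint over the field generated by exponential polynomials (Section 3). This holds for any number of discount factors and for identities of any degree. For instance, take three finite MDPs with finitely many reward values and discount factors $0.9$, $0.95$ and $0.99$. If each return takes infinitely many values, the three CVFs satisfy no nonzero polynomial equation.

Results on the incompatibility of two scales go back to Cobham [1969]. A power series that solves two independent linear $q$-difference or Mahler equations is rational [Bézivin and Boutabaa, 1992, Adamczewski and Bell, 2017, Schäfke and Singer, 2019]. Compactly supported solutions of refinement equations with two integer dilations are studied by Sun and Zhang [1999] and Malone [2005]. These results concern one function with two equations.

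The closest works to ours go on to algebraic independence. Adamczewski et al. [2024] prove it for two power series, and Adamczewski and Faverjon [2020] for any number of Mahler series with algebraic coefficients; see also Adamczewski and Faverjon [2026]. The former applies to two CVFs when the reward transforms are rational functions. In general these theorems do not apply, even to rewards in $\{0,1\}$. A CVF need not be a power series in an exponential, $1/\gamma$ need not be an integer, and the Bellman equation may contain polynomials together with exponentials of unrelated frequencies. Our theorem covers, in particular, the Fourier transforms of all self-similar measures on the line whose maps share a positive contraction ratio, with arbitrary overlaps.

The proof compares a CVF with its own dilates. We first study the CVF at large imaginary frequencies, where the Bellman equation has a simple part that we call its core. An identity found there has infinite series as coefficients, and we show that these can be replaced by finite sums (Section 4). We then show that a finite-dimensional space of CVFs is linearly disjoint from its dilates, apart from finitely many dilation factors modulo powers of $\gamma$ (Section 5). The powers of an independent discount factor eventually avoid these exceptions, and the theorem follows by induction (Section 6).

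## 2 Bellman equation in frequency domain

We first specify the reward distributions.

**Definition 1.** *A probability distribution on $\mathbb R$ is elementary if it consists of finitely many atoms and a density that, on each interval of a finite partition of $\mathbb R$, is a linear combination of functions $t^ne^{ct}$ with $n\in\mathbb N_0$ and $c\in\mathbb C$.*

Finitely supported, uniform, histogram, exponential and Laplace distributions are elementary. So are gamma distributions with integer shape, and shifts and finite mixtures of all of these. By a *finite MDP* we mean an MDP with finitely many states and actions, elementary reward distributions, a discount factor $0<\gamma<1$, and a fixed stationary policy $\pi$. Its return from state $x$ is $G^\pi(x)=\sum_{t\ge0}\gamma^tR_t$, and its CVF is $\tilde V^\pi(\omega;x)=\mathbb E[e^{j\omega G^\pi(x)}]$, where $j=\sqrt{-1}$.

We substitute $\omega=js$ and write
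$$f_x(s)=\mathbb E\big[e^{-sG^\pi(x)}\big],\qquad z^\lambda=e^{-\lambda s}\quad(\lambda\in\mathbb R),\qquad k=\mathbb C(s).$$
We also refer to $f_x$ as the CVF.

A distribution is elementary exactly when its transform is a finite sum $\sum_\lambda r_\lambda z^\lambda$ with $r_\lambda\in k$. One direction is by integration. For the other, clearing denominators shows that the distribution solves a constant-coefficient differential equation away from a finite set.

Elementary distributions have exponentially decaying tails, so their transforms and the $f_x$ are holomorphic near $0$. Conditioning on the first transition shows that the column $f=(f_x)$ satisfies
$$f(s)=A(s)f(\gamma s),\qquad A_{xy}(s)=\mathbb E\big[e^{-sR_0}\mathbb I\{X_1=y\}\mid X_0=x\big]. \tag{2}$$
This is the Bellman equation of Farahmand [2019], written so that the reward and the next state may be dependent.

We use the following spaces of meromorphic functions. Let $(D_\theta g)(s)=g(\theta s)$.

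- $\mathcal E$ is the ring of finite sums $\sum p_\lambda z^\lambda$ with $p_\lambda\in\mathbb C[s]$, and $\mathbb K$ is its fraction field.
- $\mathcal L$ is the ring of entire functions of exponential type, and $\mathbb K\mathcal L=\{g/a: g\in\mathcal L,\ 0\ne a\in\mathcal E\}$.
- $\mathcal T_\gamma$ consists of those $g\in\mathbb K\mathcal L$ whose dilates $D_\gamma^ng$, $n\in\mathbb Z$, span a finite-dimensional $\mathbb K$-space.

The set $\mathcal T_\gamma$ is a $\mathbb K$-algebra, and we denote its fraction field by $\mathbb F_\gamma$. Both are preserved by $D_\theta$ for every real $\theta\ne0$. Neither changes when $\gamma$ is replaced by a positive rational power of itself.

A dilation is injective and acts on the scalars as a field automorphism. So if it maps a finite-dimensional space into itself, it maps it onto itself. We then call the space *stable*.

**Lemma 1.** *The CVF of a finite MDP with discount factor $\gamma$ has the form $f_x=g_x/Q$, where $g_x,Q\in\mathcal L\cap\mathcal T_\gamma$ and $Q$ has exponential type zero. In particular, $f_x\in\mathbb F_\gamma$.*

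*Proof.* Choose a polynomial $q$ with $q(0)=1$ such that $qA$ is entire. The product $Q(s)=\prod_{n\ge0}q(\gamma^ns)$ is entire, and $\log|Q(s)|\le O(\log^2|s|)$ for large $|s|$. The vector $g=Qf$ satisfies $g(s)=q(s)A(s)g(\gamma s)$, which continues it to an entire function.

The matrix $qA$ has exponential type and is stochastic at $s=0$. Hence its maximum row sum norm is at most $e^{b|s|}$ for some $b$. Iterating gives $|g_x(s)|\le e^{b|s|/(1-\gamma)}$. Finally, $D_{1/\gamma}$ maps each of the spaces $\mathbb KQ$ and $\sum_x\mathbb Kg_x$ into itself. $\square$

Proposition 10 in Appendix A shows that $f_x\in\mathbb K$ exactly when the return distribution is elementary. It also gives two conditions that exclude this case. One is that the rewards have no atoms. The other is that the rewards are finitely supported, the return is not, and $1/\gamma$ is not an algebraic integer.

## 3 Algebraic independence of characteristic value functions

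We can now state the main result. It is proved in Sections 4–6.

**Theorem 2.** *Let $\gamma_1,\dots,\gamma_m\in(0,1)$ be pairwise independent.*

1. *The multiplication map from $\mathbb F_{\gamma_1}\otimes_{\mathbb K}\cdots\otimes_{\mathbb K}\mathbb F_{\gamma_m}$ to the meromorphic functions is injective.*
2. *Every element of $\mathbb F_{\gamma_i}\setminus\mathbb K$ is transcendental over $\mathbb K$.*

*In particular, suppose that $f_i$ is the CVF at some state of a finite MDP with discount factor $\gamma_i$, and that none of the $m$ return distributions is elementary. Then $f_1,\dots,f_m$ are algebraically independent over $\mathbb K$.*

The last statement holds because the powers of each $f_i$ are linearly independent by Part 2, so all monomials in $f_1,\dots,f_m$ are linearly independent by Part 1.

Part 1 says more. At each discount factor we may take any collection of CVFs, from any states, policies and MDPs, together with their dilates. The ideal of polynomial relations among all these functions is generated by the relations within the individual collections.

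*Remark* 1. The assumptions cannot simply be dropped. Identity (1) shows that independence is needed. The uniform distribution is a return distribution for both $\gamma=1/2$ and $\gamma=1/3$, so elementary returns must be excluded. The rewards must be restricted too. With $u(\omega)=\sin\omega/\omega$, the non-elementary characteristic function $\prod_{a,b\ge0}u(\gamma_1^a\gamma_2^b\omega)$ is the CVF of a one-state process with bounded rewards at either discount factor.

### 3.1 Converting and separating horizons

**Corollary 3.** *All returns below come from finite MDPs.*

1. *(Conversion) The CVF of a non-elementary return with discount factor $\gamma$ is transcendental over the field generated by all $\mathbb F_{\gamma'}$ with $\gamma'$ independent of $\gamma$.*
2. *(Sums) Let $\gamma_1,\dots,\gamma_m$ be pairwise independent, and let $f_i,g_i$ be CVFs with discount factor $\gamma_i$. If $\prod f_i=\prod g_i$, then $f_i/g_i\in\mathbb K$ for every $i$.*
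3. *(Mixtures) In the same setting, if $\sum w_if_i=\sum w_i'g_i$ with $w_i,w_i'\ge0$, then $w_if_i-w_i'g_i\in\mathbb K$ for every $i$. If the rewards have no atoms, then $w_i=w_i'$, and $f_i=g_i$ whenever $w_i>0$.*

*Proof.* An algebraic relation in Part 1 involves finitely many distinct fields $\mathbb F_{\gamma'}$. Their discount factors are pairwise independent, so Theorem 2 applies.

For Part 2, Theorem 2 gives $\bigotimes f_i=\bigotimes g_i$, and equal nonzero pure tensors have proportional factors.

In Part 3, the differences $w_if_i-w_i'g_i$ sum to zero, and those outside $\mathbb K$ are algebraically independent. So all of them lie in $\mathbb K$. If the rewards have no atoms, they vanish by Proposition 10(2). Evaluating at $s=0$ gives $w_i=w_i'$. $\square$

To interpret Part 1, start from elementary distributions and from return distributions at any discount factors independent of $\gamma$. Apply finitely many mixtures, rescalings, independent sums, deconvolutions, and sums of a geometric number of independent copies. The outcome is never a non-elementary return distribution with discount factor $\gamma$. This holds even if the construction and the auxiliary MDPs are chosen with full knowledge of the target.

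## 4 Expansions at large imaginary frequency

In Sections 4 and 5 we fix $\gamma$ and set $\beta=1/\gamma$ and $\sigma=D_\beta$. Stability refers to $\sigma$, and all dilation factors are positive.

Call a set $S\subset\mathbb R$ *sparse* if $\sum_{\lambda\in S}e^{-\varepsilon\lambda}<\infty$ for every $\varepsilon>0$. A sparse set has finitely many elements below any bound. Finite unions, sumsets and dilates of sparse sets are sparse.

If $S\subset(0,\infty)$ is sparse, then so is $\bigcup_{n\ge0}\beta^nS$, because $e^{-\varepsilon\beta^n\lambda}\le e^{-\varepsilon(\beta^n-1)\min S}e^{-\varepsilon\lambda}$. So is the additive monoid generated by $S$, because $\prod_{\lambda\in S}(1-e^{-\varepsilon\lambda})^{-1}<\infty$.

Let $\mathbb S$ be the set of formal series $\phi=\sum_\lambda r_\lambda z^\lambda$ with $r_\lambda\in k$ and a sparse set of exponents. Write $v(\phi)$ for the least exponent, with $v(0)=\infty$. For a matrix, $v$ is the minimum over the entries. The facts above and the geometric series show that $\mathbb S$ is a field. It contains $\mathbb K$, and $D_\theta(rz^\lambda)=r(\theta s)z^{\theta\lambda}$ defines an automorphism of it.

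We need a ring in which these series can multiply functions. Let $\mathcal G$ be the ring of functions that, for some $R$ and $c$, are holomorphic and $O(e^{c\operatorname{Re}s})$ on $\{|\arg s|<\pi/4,\ |s|>R\}$. We identify functions that agree for large $|s|$. Let $I_L$ be the subspace of functions that are $O(e^{-L\operatorname{Re}s})$. Since $I_LI_{L'}\subset I_{L+L'}$, the completion
$$\hat{\mathcal G}=\varprojlim_{L\to\infty}\mathcal G/I_L$$
is a ring.

A nonzero element of $\mathcal E$ is dominated in this sector by its term of least exponent, so $\mathbb K\mathcal L\subset\mathcal G$. Partial sums define a ring homomorphism $\mathbb S\to\hat{\mathcal G}$. The two resulting maps from $\mathbb K$ to $\hat{\mathcal G}$ coincide, as they agree on $\mathcal E$. All these maps commute with dilations.

The first lemma replaces infinite series by finite sums. Its proof is a Padé-type construction.

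**Lemma 4.** *Let $g_1,\dots,g_n\in\mathcal L$. Suppose that $\sum\phi_ig_i=0$ in $\hat{\mathcal G}$, where the $\phi_i\in\mathbb S$ are not all zero and have exponents in an additive group $\Lambda$. Then $\sum p_ig_i=0$ for some $p_i\in\mathcal E$, not all zero, with exponents in $\Lambda$.*

*Proof.* We use a classical property of the indicator function [Boas, 1954, Chapter 5]: every nonzero $g\in\mathcal L$ satisfies
$$\limsup_{s\to+\infty}\frac{\log|g(s)|}{s}+\limsup_{s\to+\infty}\frac{\log|g(-s)|}{s}\ \ge\ 0. \tag{3}$$

Multiply the relation by a power of $z$ so that $\min_iv(\phi_i)=0$. Let $S\subset\Lambda$ be the monoid generated by the exponents of the $\phi_i$, and let $\nu(L)=|S\cap[0,L]|$. Choose $b>0$ with $g_i(s)=O(e^{b|s|})$ for all $i$, and set $c=2b+1$. There is $L\ge0$ such that
$$n\big(\nu(L+c)-\nu(L)\big)<\nu(L).$$
Otherwise $\nu$ would grow exponentially, which is impossible for a sparse set.

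Consider $a=\sum_{\lambda\in S\cap[0,L]}a_\lambda z^\lambda$ with unknowns $a_\lambda\in k$. Require that no $a\phi_i$ have an exponent in $(L,L+c]$. This is a homogeneous linear system with fewer equations than unknowns, so it has a solution $a\ne0$.

Let $p_i$ be the part of $a\phi_i$ with exponents at most $L$. If $v(\phi_i)=0$, then $v(a\phi_i)=v(a)\le L$, so $p_i\neq0$. After multiplying $a$ by a polynomial, all $p_i$ belong to $\mathcal E$.

The function $g=\sum p_ig_i\in\mathcal L$ satisfies $g(-s)=O(e^{(L+b+1/2)s})$ as $s\to+\infty$. In $\hat{\mathcal G}$ we have $g=-\sum(a\phi_i-p_i)g_i$, and $v(a\phi_i-p_i)>L+c$. Hence $g(s)=O(e^{-(L+b+1)s})$. By (3), $g=0$. $\square$

### 4.1 The core of a Bellman equation

**Definition 2.** *Let $X$ be a $k$-space with a bijective additive map $\sigma$ satisfying $\sigma(rx)=\sigma(r)\sigma(x)$. Its core $X^\circ$ is the union of its finite-dimensional stable $k$-subspaces.*

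The core consists of the elements that solve a dilation equation with no exponentials in its coefficients. If $X$ is an algebra and $\sigma$ is multiplicative, then $X^\circ$ is a subalgebra.

*Example* 1. For i.i.d. rewards uniform on $\{0,1\}$, the CVF is $f=\prod_{n\ge0}\frac12(1+z^{\gamma^n})$. The series $\phi=\prod_{n\ge1}(1+z^{\beta^n})$ belongs to $\mathbb S$, and $h=\phi f$ satisfies $\sigma h=h/2$. So $h$ is in the core of $\mathbb Sf$.

The next lemma shows that core elements of $\hat{\mathcal G}$ are holomorphic functions.

**Lemma 5.** *The natural map $\mathcal G^\circ\to\hat{\mathcal G}^\circ$ is a ring isomorphism.*

*Proof.* A basis $h$ of an $n$-dimensional stable $k$-space, written as a column, satisfies $h=\Psi h$, where $\Psi h=E\sigma(h)$ and $E\in GL_n(k)$. As $E$ grows polynomially, $\Psi$ maps $I_L^n$ into $I^n_{(1+\beta)L/2}$ for $L\ge1$.

For large $R$, we have $\|E(s)\|e^{-(\beta-1)\operatorname{Re}s}\le1/2$ on the part of the sector with $|s|>R$. There $\Psi$ is a contraction for the norm $\sup\|u(s)\|e^{\operatorname{Re}s}$. Hence $1-\Psi$ is bijective on $I_1^n$.

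The kernel of the map is a union of finite-dimensional stable spaces contained in $I_1$. A basis of such a space is killed by $1-\Psi$, so the space is zero.

For surjectivity, let $h=\Psi h$ in $\hat{\mathcal G}^n$, and represent $h$ modulo $I_1^n$ by $h_0\in\mathcal G^n$. Then $(1-\Psi)h_0\in I_1^n$. We can therefore correct $h_0$ by an element of $I_1^n$ so that $h_0=\Psi h_0$. The difference $h-h_0$ is fixed by $\Psi$ and vanishes modulo $I_1^n$. Applying $\Psi$ repeatedly shows that it vanishes modulo every $I_L^n$. $\square$

A *module* over $k$, $\mathbb K$ or $\mathbb S$ is a finite-dimensional space over that field with a bijective semilinear action of $\sigma$. In a basis, the action is $y\mapsto B\sigma(y)$ for an invertible matrix $B$. If $N$ has matrix $B$, we write $D_\theta N$ for the module with matrix $D_\theta B$.

We shall twice use the following fact. If $v(B)\ge0$, $C$ is invertible over $k$, and $v(W)>0$, then
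$$UC-B\sigma(U)=W \tag{4}$$
has a solution over $\mathbb S$ with $v(U)>0$. Indeed, take $U=\sum_{n\ge0}\Phi^n(WC^{-1})$ with $\Phi(U)=B\sigma(U)C^{-1}$. The $n$-th term has $v\ge\beta^nv(W)$. All exponents lie in the sparse monoid generated by $\bigcup_{n\geq 0}\beta^nS$, where $S$ is the set of positive exponents of $B$ and $W$.

The next lemma adapts the local triangularization of Mahler systems [Roques, 2021] to our setting.

**Lemma 6.** *Let $N$ be a module over $\mathbb S$.*

1. *If $N\ne0$, then $N^\circ\ne0$.*
2. *If $N=\mathbb S^n$ has a matrix with entries in $k$, then $N^\circ=k^n$.*
3. *Elements of $N^\circ$ that are linearly independent over $k$ are linearly independent over $\mathbb S$. In particular, $N^\circ$ is a module over $k$.*

*Proof.* For Part 1, take $x\neq0$, and let $\sigma^nx=\sum_{i<n}b_i\sigma^ix$ be the first linear dependence among its iterates. The $b_i$ are not all zero. Replacing $x$ by $z^\mu x$ multiplies $b_i$ by $z^{\mu(\beta^n-\beta^i)}$, so we may assume that $\min_iv(b_i)=0$.

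The submodule with basis $x,\dots,\sigma^{n-1}x$ has a companion matrix $B$ with $v(B)\ge0$. Let $B_0$ be its coefficient of $z^0$, and let $i_0$ be the least index with $v(b_{i_0})=0$. Let $H_0$ consist of the unit columns with indices $i_0,\dots,n-1$. Then $B_0\sigma(H_0)=H_0C$ for an invertible companion matrix $C$ over $k$.

Solve (4) with $W=(B-B_0)\sigma(H_0)$. The nonzero matrix $H=H_0+U$ satisfies $B\sigma(H)=HC$, so its columns belong to $N^\circ$.

For Part 2, the exponents that occur in a finite-dimensional stable $k$-subspace form a sparse set $S$ with $\beta S=S$. A nonzero exponent would make $S$ accumulate at $0$, so $S\subset\{0\}$.

For Part 3, let $X\subset N$ be a finite-dimensional stable $k$-space. The kernel of $\mathbb S\otimes_kX\to N$ is a module. Its core is contained in $X$ by Part 2, and is therefore zero. By Part 1, the kernel is zero. $\square$

### 4.2 The core of a product

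The next lemma shows that taking the product with a dilate usually creates no new core elements.

**Lemma 7.** *Let $N$ be a module over $\mathbb S$. For all $\theta$ outside finitely many cosets of $\gamma^{\mathbb Z}$,*
$$(N\otimes_{\mathbb S}D_\theta N)^\circ=N^\circ\otimes_kD_\theta N^\circ.$$

*Proof.* Define $N_0=0$ and $N_i/N_{i-1}=\mathbb S\cdot(N/N_{i-1})^\circ$. By Lemma 6, this filtration reaches $N$. Lifting $k$-bases of the successive cores gives a basis of $N$. In this basis the matrix $B$ is block upper triangular, and its diagonal blocks $B_{ii}$ have entries in $k$. The module $N'=D_\theta N$ has the corresponding filtration and the matrix $B'=D_\theta B$.

Let $S$ be the finite set of negative exponents of $B$, and let $\Sigma=\beta^{\mathbb Z}S$. Outside finitely many cosets of $\gamma^{\mathbb Z}$ we have $\Sigma\cap\theta\Sigma=\emptyset$. We assume this from now on.

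Let the columns of $Y$ be a basis of $(N\otimes N')^\circ$, so that
$$(B\otimes B')\sigma(Y)=YC$$
with $C$ invertible over $k$. Split $Y$ into row blocks $Y_{il}$, and choose a nonzero block with $i+l$ maximal. Every block with this index sum satisfies an equation involving only diagonal blocks of $B$ and $B'$. By Lemma 6(2), its entries are in $k$. It remains to show that $i=l=1$.

Suppose that $i\ge2$; the case $l\ge2$ is symmetric. With $P=B_{i-1,i-1}\otimes B'_{ll}$, the equation for the block $(i-1,l)$ is
$$P\sigma(Y_{i-1,l})+(B_{i-1,i}\otimes B'_{ll})\sigma(Y_{il})+(B_{i-1,i-1}\otimes B'_{l,l+1})\sigma(Y_{i-1,l+1})=Y_{i-1,l}C.$$
The third term, when present, has no exponent in $\Sigma$. The part of the second term with exponents in $\Sigma$ is exactly its part with negative exponents.

Let $U$ be the part of $Y_{i-1,l}$ with exponents in $\Sigma$. Taking this part commutes with $\sigma$ and with multiplication by matrices over $k$. Hence
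$$W=P\sigma(U)+(B_{i-1,i}\otimes B'_{ll})\sigma(Y_{il})-UC$$
has no negative exponents. By (4), we can add a matrix to $U$ that removes the positive exponents of $W$ too. After this change, $W$ has entries in $k$.

Set $\bar N=N_i/N_{i-2}$. In $\bar N\otimes(N'_l/N'_{l-1})$, consider the columns of $\binom{U}{Y_{il}}$ together with the vectors $\binom y0$, where $y$ has entries in $k$. They span a finite-dimensional stable $k$-space.

Write the elements of this space as $\sum_ex_e\otimes e$, with $e$ running over our basis of $N'_l/N'_{l-1}$. Since $B'_{ll}$ is invertible over $k$, the coordinates $x_e$ also span a finite-dimensional stable $k$-space. So they lie in $\bar N^\circ$, which is contained in $N_{i-1}/N_{i-2}$ by the definition of the filtration. This gives $Y_{il}=0$, a contradiction. $\square$

We also need a degree bound that is uniform in $\theta$. We obtain it by comparing the behaviour at $0$ and $\infty$, as in algorithms for $q$-difference equations [Abramov et al., 1998].

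We use the formal classification of such equations [de Shalit and Gutiérrez, 2020, Theorem 14]. It states that for $q\in\mathbb C^\times$ not a root of unity and $B\in GL_n(\mathbb C((s)))$, there is an invertible matrix $F$ of formal Puiseux series such that
$$B(s)F(qs)=F(s)J(s), \tag{5}$$
where $J$ is block diagonal and each block is a rational power of $s$ times a constant invertible matrix.

**Lemma 8.** *Let $X$ be a module over $k$ with a fixed basis. There is $d$ such that, for every $\theta\in[1,\beta]$, every nonzero submodule of $X\otimes_kD_\theta X$ contains a nonzero vector whose coordinates are polynomials of degree at most $d$.*

*Proof.* Multiplying the matrix $B$ of $X$ by a nonzero scalar polynomial changes none of the submodules, so assume that $B$ is polynomial.

Consider a submodule of dimension $r$. Let $w$ be its vector of Plücker coordinates, normalized to consist of polynomials with no common factor, and let $\delta$ be their maximum degree. The submodule contains a nonzero vector whose entries are zero or, up to sign, entries of $w$. So it suffices to bound $\delta$.

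Stability gives
$$E_\theta(s)w(\beta s)=c(s)w(s),\qquad E_\theta(s)=\textstyle\bigwedge^r\big(B(s)\otimes B(\theta s)\big).$$
The entries of $w(s)$ are coprime, so $c$ is a polynomial. Multiplying by the adjugate of $E_\theta$, and using that the entries of $w(\beta s)$ are coprime, shows that $c$ divides $\det E_\theta$. The nonzero roots of $c$ are therefore bounded in number and lie in a fixed compact subset of $\mathbb C^\times$.

Let $c_-$ and $c_+$ be the lowest and highest nonzero coefficients of $c$. We have shown that $|c_+/c_-|\asymp1$, where $\asymp$ hides constants that depend only on $B$ and $\beta$.

Take $F$ from (5) with $q=\beta$, and set $F_\theta=\bigwedge^r(F(s)\otimes F(\theta s))$. This transforms $E_\theta$ into a block diagonal matrix with blocks $s^\mu J_\theta$, where the constant matrices $J_\theta^{\pm1}$ are bounded for $\theta\in[1,\beta]$. The orders at $0$ of $F_\theta^{\pm1}$ are bounded below uniformly in $\theta$, and $w(0)\neq0$. So the order $\kappa$ of $u=F_\theta^{-1}w$ is bounded above and below.

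In a block where this order is attained, the leading coefficient $u_\kappa\ne0$ satisfies $\beta^\kappa J_\theta u_\kappa=c_-u_\kappa$. Hence $|c_-|\asymp1$.

The vector $s^{-\delta}w$ satisfies the same equation with $\beta^{-\delta}c$ in place of $c$, and it has order zero at infinity. The same argument in the variable $1/s$ gives $\beta^{-\delta}|c_+|\asymp1$. Therefore $\beta^\delta\asymp1$, which bounds $\delta$. $\square$

## 5 Dilation analysis

We now combine these lemmas. The result involves only one discount factor.

**Theorem 9.** *Let $M\subset\mathcal T_\gamma$ be a finite-dimensional $\mathbb K$-space. The multiplication map $M\otimes_{\mathbb K}D_\theta M\to\mathcal T_\gamma$ is injective for all $\theta>0$ outside finitely many cosets of $\gamma^{\mathbb Z}$.*

*Proof.* Enlarge $M$ so that it is stable, and choose a basis $g_1,\dots,g_n\in\mathcal L$. Call $\theta$ *bad* if the map is not injective. This depends only on the coset of $\theta$. Suppose that infinitely many $\theta\in[1,\beta]$ are bad.

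**Step 1: A bad dilation gives an identity in the core.** Let $N=\mathbb S\otimes_{\mathbb K}M$, and let
$$x_i=\sum_a\phi_{ia}\otimes g_a$$
be a $k$-basis of $N^\circ$. By Lemma 5, the image of $x_i$ in $\hat{\mathcal G}$ is a holomorphic function $h_i\in\mathcal G^\circ$.

For bad $\theta$, the kernel $Z$ of the multiplication map $N\otimes_{\mathbb S}D_\theta N\to\hat{\mathcal G}$ is a nonzero module. So $Z^\circ\ne0$ by Lemma 6. With finitely many exceptions in $[1,\beta]$, Lemma 7 makes $Z^\circ$ a submodule of $N^\circ\otimes_kD_\theta N^\circ$. Lemma 8 then gives polynomials $c_{il}$ of degree at most $d$, not all zero, such that
$$\sum_{i,l}c_{il}(s)\,h_i(s)\,h_l(\theta s)=0 \tag{6}$$
in $\hat{\mathcal G}$. Here $d$ does not depend on $\theta$. The left-hand side belongs to $\mathcal G^\circ$, so (6) is an identity between functions by Lemma 5.

**Step 2: Every dilation has such an identity.** Choose $R$ such that all $h_i$ are analytic on $(R/2,\infty)$. The finite family $\{s^eh_i(s)h_l(\theta s)\}_{e\le d,\,i,\,l}$ is linearly dependent on $(R,\infty)$ exactly when every square matrix of its values at points of that interval is singular.

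Each such determinant is analytic in $\theta$ on a neighbourhood of $[1,\beta]$. By Step 1 it has infinitely many zeros in $[1,\beta]$, so it vanishes identically. Thus a nontrivial identity (6) holds for every $\theta\in[1,\beta]$.

**Step 3: Back to finite identities.** Let $\Lambda$ be the countable group generated by the exponents of the $\phi_{ia}$. In $\hat{\mathcal G}$, identity (6) reads
$$\sum_{a,b}\Big(\sum_{i,l}c_{il}\,\phi_{ia}\,D_\theta\phi_{lb}\Big)\,g_a\,D_\theta g_b=0.$$
The coefficients in parentheses have exponents in $\Lambda+\theta\Lambda$. They are not all zero, because the $x_i$ are linearly independent over $\mathbb S$ by Lemma 6(3). Lemma 4 replaces them by elements of $\mathcal E$ with exponents in the same group.

So for every $\theta\in[1,\beta]$ there are an integer $d_0$ and a finite set $\Lambda_0\subset\Lambda$ with the following property. If $(u_\mu)$ lists the functions $z^\lambda g_a$ with $\lambda\in\Lambda_0$, then the family
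$$s^e\,u_\mu(s)\,u_\nu(\theta s),\qquad 0\le e\le d_0, \tag{7}$$
is linearly dependent over $\mathbb C$. There are only countably many pairs $(d_0,\Lambda_0)$, so one pair works for infinitely many $\theta$. Fix that pair. The functions $u_\mu$ are entire. They are linearly independent over $k$, since the $g_a$ are linearly independent over $\mathbb K$.

**Step 4: Separation of variables.** The Taylor coefficients of the functions (7) at $s=0$ are polynomials in $\theta$. Arrange them in a matrix with one column for each function. Its maximal minors vanish for infinitely many $\theta$, and hence identically. So the columns satisfy a nontrivial linear relation with coefficients in $\mathbb C[\theta]$, valid for all complex $\theta$.

Substituting $\theta=t/s$ gives
$$\sum_{\mu,\nu}P_{\mu\nu}(s,t)\,u_\mu(s)\,u_\nu(t)=0,$$
where the $P_{\mu\nu}\in\mathbb C[s^{\pm1},t]$ are not all zero. For fixed $t$, the independence of the $u_\mu$ over $k$ gives $\sum_\nu P_{\mu\nu}(s,t)u_\nu(t)=0$ for every $\mu$ and every $s\ne0$. Now fix $s$ and use the same independence in the variable $t$. It gives $P_{\mu\nu}=0$ for all $\mu,\nu$, a contradiction. $\square$

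The exceptional cosets need not be trivial. For i.i.d. rewards uniform on $\{0,1\}$ and $\gamma=1/4$, the product $f\cdot D_{1/2}f$ is the transform of a uniform distribution, so it lies in $\mathbb K$. Hence $\theta=1/2$ is exceptional for $M=\mathbb K+\mathbb Kf$.

## 6 From dilations to different discount factors

*Proof of Theorem 2, Part 1.* After clearing denominators, it suffices to prove injectivity on $\mathcal T_{\gamma_1}\otimes\cdots\otimes\mathcal T_{\gamma_m}$. We use induction on $m$, the case $m=1$ being trivial.

Let $\mathcal U$ be the algebra generated by $\mathcal T_{\gamma_1},\dots,\mathcal T_{\gamma_{m-1}}$. By the induction hypothesis, it is their tensor product. Set $D=D_{\gamma_m}$. We claim that for every finite-dimensional $\mathbb K$-space $U\subset\mathcal U$,
$$U\otimes_{\mathbb K}D^nU\to\mathcal U\quad\text{is injective for all large }n. \tag{8}$$

Indeed, $U\subset M_1\otimes\cdots\otimes M_{m-1}$ for some finite-dimensional spaces $M_i\subset\mathcal T_{\gamma_i}$. By independence, the numbers $\gamma_m^n$ lie in distinct cosets of $\gamma_i^{\mathbb Z}$. Theorem 9 shows that for large $n$ all the maps $M_i\otimes D^nM_i\to\mathcal T_{\gamma_i}$ are injective. Their tensor product is injective too, which proves (8).

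Let the column $g$ be a $\mathbb K$-basis of a finite-dimensional $D$-stable subspace of $\mathcal T_{\gamma_m}$. Such subspaces exhaust $\mathcal T_{\gamma_m}$. Let $W$ be the space of row vectors $w$ over the fraction field of $\mathcal U$ with $wg=0$. We must show that $W=0$.

Suppose not. We have $D^ng=A_ng$ with $A_n$ invertible over $\mathbb K$. Applying $D^n$ to $wg=0$ and comparing dimensions gives $(D^nW)A_n=W$.

Let $p=(p_a)$ be the Plücker coordinates of $W$, scaled to lie in $\mathcal U$, and let $U$ be their $\mathbb K$-span. With $r=\dim W$, the vector $p'=(D^np)\bigwedge^rA_n$ is another Plücker vector of $W$, and its entries lie in $D^nU$. So $p_ap'_b=p_bp'_a$ for all $a,b$. For large $n$, (8) turns this into
$$p_a\otimes p'_b=p_b\otimes p'_a.$$

Choose $b$ with $p_b\ne0$, so that $p_b'\ne0$. Then $p_a\in\mathbb Kp_b$ for every $a$. Hence $W$ has a basis with entries in $\mathbb K$. This contradicts the linear independence of $g$ over $\mathbb K$. $\square$

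*Proof of Theorem 2, Part 2.* Fix $\gamma=\gamma_i$, and use the notation of Section 4. Any element of $\mathbb F_\gamma$ lies in a field $\mathbb K(M)$ generated by a finite-dimensional stable space $M\subset\mathcal T_\gamma$. Let $E$ be the set of elements of $\mathbb K(M)$ that are algebraic over $\mathbb K$. It is a stable field, and it has finite degree over $\mathbb K$ because $\mathbb K(M)$ is finitely generated. We show that $E=\mathbb K$.

If $g\in E$, then $ag$ solves a monic equation over $\mathcal E$ for some nonzero $a\in\mathcal E$. So $ag$ has no poles and has exponential type. Hence $E\subset\mathcal T_\gamma$, and Lemma 4 shows that the algebra $N=\mathbb S\otimes_{\mathbb K}E$ embeds in $\hat{\mathcal G}$. By Lemmas 5 and 6, $N^\circ$ is a finite-dimensional $k$-algebra of holomorphic functions. It has no zero divisors, so it is a field.

Suppose that $E\ne\mathbb K$. The elements of trace zero form a nonzero stable complement $E_0$ of $\mathbb K$ in $E$. Lemma 6(1), applied to $\mathbb S\otimes E_0$, shows that $N^\circ\ne k$.

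The finite extension $N^\circ$ of $\mathbb C(s)$ has the automorphism $\sigma$, so its finite set of branch points is invariant under $s\mapsto\beta s$. It is therefore branched only at $0$ and $\infty$. Thus $N^\circ=k(y)$ with $y^r=s$ for some $r\ge2$.

As a holomorphic function, $y$ is a branch of $s^{1/r}$. So for every $\theta>0$, the element
$$1\otimes D_\theta y-\theta^{1/r}\,y\otimes1\ \in\ N\otimes_{\mathbb S}D_\theta N$$
maps to zero in $\hat{\mathcal G}$. It is nonzero, as $1$ and $y$ are linearly independent over $\mathbb S$ by Lemma 6(3). By Lemma 4, multiplication on $E\otimes_{\mathbb K}D_\theta E$ is then injective for no $\theta>0$. This contradicts Theorem 9. $\square$

## 7 Conclusion

Every moment of the return of a finite MDP can be interpolated across discount factors by a rational formula. We have shown that a non-elementary return distribution cannot be obtained from independent discount factors by any algebraic formula. The frequency domain is needed for both the statement and the proof. It turns operations on distributions into field operations, and it turns the Bellman equation into a dilation equation for entire functions.

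Our results concern exact identities. They do not bound how well one horizon can be approximated from others, and a quantitative version of Theorem 9 would be a step in that direction. The proof also does not cover Gaussian rewards, whose transforms are not of exponential type, or discount factors that vary arbitrarily with the state.

## A When is a return distribution elementary?

Part 3 below is related to the restrictions on the dilation of a refinable spline found by Dai et al. [2006].

**Proposition 10.** *Let $f_x$ be the CVF of a finite MDP with discount factor $\gamma$.*

1. *$f_x\in\mathbb K$ if and only if the return distribution at $x$ is elementary.*
2. *If the rewards have no atoms, then $f_x$ decays faster than every power on the imaginary axis. No nonzero element of $\mathbb K$ has this property.*
3. *If the rewards are finitely supported and $1/\gamma$ is not an algebraic integer, then an elementary return distribution is finitely supported.*

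*Proof.* **Part 1.** The transform of an elementary distribution lies in $\mathbb K$. Conversely, let $f_x=g_x/Q\in\mathbb K$, with $g_x$ and $Q$ as in Lemma 1. Choose $L$ larger than the exponential type of $g_x$. Let $\phi$ be the part of the expansion of $f_x$ in $\mathbb S$ with exponents at most $L$, and choose a nonzero polynomial $p$ with $p\phi\in\mathcal E$.

The function $g=p(g_x-Q\phi)=pQ(f_x-\phi)$ belongs to $\mathcal L$. As $Q$ has type zero, the first limit superior in (3) is less than $-L$, and the second is at most $L$. So $g=0$. Hence $f_x=\phi$ is a finite sum, and the distribution is elementary.

**Part 2.** Elementary densities have bounded variation, so $A(j\omega)=O(1/|\omega|)$. Iterating (2) $n$ times gives $f_x(j\omega)=O(|\omega|^{-n})$.

If $a/b$ with $a,b\in\mathcal E$ decays faster than every power on the imaginary axis, then so does $a$. But for $a\neq0$ we have $a(j\omega)=\omega^n(t(\omega)+o(1))$ for some $n$ and some nonzero trigonometric polynomial $t$. Such a $t$ does not tend to zero.

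**Part 3.** Suppose that $f_x=\sum r_\lambda z^\lambda$ is a finite sum and that the distribution is not finitely supported. Then some $r_{\lambda_0}$ has a pole. With $\beta=1/\gamma$, equation (2) gives, for every $n\ge0$,
$$\sum_\lambda r_\lambda(\beta^ns)\,z^{\beta^n\lambda}=\sum_ya_{ny}f_y, \tag{9}$$
where the $a_{ny}$ are finite sums of exponentials and the $f_y$ are entire.

Express $1$ and the $f_y$ in a basis of their $\mathbb K$-span. Let $\Lambda$ be the finitely generated group spanned by the exponents in the numerators and denominators of their coordinates. The ring of finite sums $\sum r_\lambda z^\lambda$ is graded by $\mathbb R/\Lambda$. So (9) remains true if we keep only the terms of its coefficients whose exponents lie in one coset of $\Lambda$.

Each such part of the left-hand side is therefore entire. In particular, the term with index $\lambda_0$ is not alone in its coset. Hence there is a fixed $\lambda_1\ne\lambda_0$ such that $\beta^n(\lambda_1-\lambda_0)\in\Lambda$ for infinitely many $n$.

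The subgroup generated by these numbers is finitely generated. So some $\beta^n$ is an integer combination of smaller powers of $\beta$, which makes $\beta$ an algebraic integer, a contradiction. $\square$

## References

S. A. Abramov, P. Paule, and M. Petkovšek. $q$-Hypergeometric solutions of $q$-difference equations. *Discrete Mathematics*, 180, 1998.

B. Adamczewski and J. P. Bell. A problem about Mahler functions. *Annali della Scuola Normale Superiore di Pisa*, 17, 2017.

B. Adamczewski, T. Dreyfus, C. Hardouin, and M. Wibmer. Algebraic independence and linear difference equations. *Journal of the European Mathematical Society*, 26, 2024. arXiv:2010.09266.

B. Adamczewski and C. Faverjon. Mahler's method in several variables and finite automata. arXiv:2012.08283, 2020.

B. Adamczewski and C. Faverjon. Linear disjointness and values of Mahler M-functions. arXiv:2611.12396, 2026.

M. G. Bellemare, W. Dabney, and R. Munos. A distributional perspective on reinforcement learning. In *ICML*, 2017.

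J.-P. Bézivin and A. Boutabaa. Sur les équations fonctionnelles $p$-adiques aux $q$-différences. *Collectanea Mathematica*, 43, 1992.

R. P. Boas. *Entire Functions*. Academic Press, 1954.

A. Cobham. On the base-dependence of sets of numbers recognizable by finite automata. *Mathematical Systems Theory*, 3, 1969.

X.-R. Dai, D.-J. Feng, and Y. Wang. Classification of refinable splines. *Constructive Approximation*, 24, 2006.

E. de Shalit and J. Gutiérrez. On the structure of certain $\Gamma$-difference modules. arXiv:2012.12353, 2020.

A.-m. Farahmand. Value function in frequency domain and the characteristic value iteration algorithm. In *NeurIPS*, 2019.

W. Fedus, C. Gelada, Y. Bengio, M. G. Bellemare, and H. Larochelle. Hyperbolic discounting and learning over multiple horizons. arXiv:1902.06865, 2019.

D. Malone. A sinister view of dilation equations. *International Journal of Wavelets, Multiresolution and Information Processing*, 3, 2005.

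J. Romoff, P. Henderson, A. Touati, E. Brunskill, J. Pineau, and Y. Ollivier. Separating value functions across time-scales. In *ICML*, 2019.

J. Roques. On the local structure of Mahler systems. *International Mathematics Research Notices*, 2021.

R. Schäfke and M. F. Singer. Consistent systems of linear differential and difference equations. *Journal of the European Mathematical Society*, 21, 2019.

Q. Sun and Z. Zhang. A characterization of compactly supported both $m$ and $n$ refinable distributions. *Journal of Approximation Theory*, 99, 1999.

Y. Tang, M. Rowland, R. Munos, and M. Valko. Taylor expansions of discount factors. In *ICML*, 2021.
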